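# Ellipsoidal Chance Constraints Are Convex Exactly up to Risk Level 1/e, with Global Convergence of Policy Gradient for Risk-Constrained LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian (LQG) control with a bound $\delta$ on the probability that the state leaves a centered ellipsoid. This constraint is usually replaced by a conservative convex approximation. We prove that it is already convex in the noise-to-state map, in every dimension, whenever $\delta\le 1/e$. More precisely, the $(1-\delta)$-quantile of $\|\Phi g\|$, with $g$ standard Gaussian, is a norm of the matrix $\Phi$ if and only if $\delta\le 1/e$. The proof diagonalizes the Hessian of the quantile exactly. It follows that LQG control over linear policies, with any number of such constraints, has no spurious local minima and no duality gap for a quantile Lagrangian. Natural and Gauss-Newton policy gradient converge globally at a linear rate, and we give a sample bound for the unknown model scenario. For every $\delta>1/e$, we construct a fourth-order system with a spurious local minimum.

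## I. Introduction

The linear quadratic regulator (LQR) optimizes an average, whereas many specifications limit how often a large excursion may occur. Often the excursion is a distance or an energy. A hovering vehicle must stay within a given radius of its set point, and the vibration energy of a structure should rarely exceed its rating. Such requirements have the form $\mathrm P\{\|Cx\|^2\ge\epsilon\}\le\delta$.

A half-space constraint on a centered Gaussian state only bounds one variance. An ellipsoidal constraint depends nonlinearly on the whole spectrum of a covariance matrix. It is therefore unclear whether a local method, such as policy gradient (PG), can find the best controller. We show that the answer changes at the universal risk level $1/e\approx 36.8\%$, far above the levels used in practice.

### A. Related Work

Naha and Dey [1] formulate LQG control with a probabilistic constraint on a general risk function. They develop natural (NPG) and Gauss-Newton (GNPG) policy gradient methods for it. Their analysis concerns a linear risk function and a known model. In [2] they also treat quadratic risk functions, through a Chernoff bound or an indicator reward. Remark 2 of that paper leaves open both the exactness of the Lagrangian approach and the possibility of merely local optima. Global convergence of PG is known for the LQR [3], [4] and for a variance-type risk constraint [5].

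Gaussian chance constraints are convex for $\delta\le1/2$ in the case of a half-space [6] or a slab [7]. For the disk, which arises in power systems, [7] gives approximations. The theory of eventual convexity [8], [9] covers more general sets, with thresholds that depend on the dimension. For our constraint, its radial argument needs $\|\Phi\|_{\rm op}^2\le\epsilon/(d'+1)$, where $d'$ is the noise dimension. The constraint guarantees this only when $\delta$ is exponentially small in $d'$. Recently, Dokania and Nakka [10] considered exactly the centered ellipsoidal constraint, in the same variables as here, and gave two incomparable conservative approximations.

The closest probabilistic results concern Schur convexity of the tails of weighted chi-square sums [11]–[13]. They compare majorized vectors of variances when the threshold exceeds twice the mean. The (B) theorem [14] gives log-concavity in the logarithms of the standard deviations, but the dynamics are not affine in those variables. We know of no published dimension-free convexity threshold for this constraint.

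### B. Our Approach and Contributions

1. We prove that the centered ellipsoidal chance constraint is convex if and only if $\delta\le1/e$ (Theorem 1). This is the main result.
2. For $\delta\le 1/e$, we prove strong duality and the absence of spurious local minima. A static gain is optimal among all stationary linear controllers (Theorem 2).
3. We prove global linear convergence of NPG and GNPG, including a version whose iterates all satisfy the constraints. We also treat unknown models (Theorems 3 and 4).
4. We show that $1/e$ is sharp for the control problem too (Theorem 5).

Several tools are borrowed. Differentiating chi-square tails through Laplace transforms follows [12], [13]. The secular equation is a classical device for restricting a diagonal matrix to a hyperplane [15]. The comparison in Appendix C is a cut argument in the style of [16]. Deriving gradient dominance from a convex parametrization follows [17], and the least-squares critic is standard (see, e.g., [4]). The new ingredients are Lemmas 1–3.

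### C. Organization

Section II states the problem and Section III the algorithms. Section IV contains the analytical results. Section V gives the example above the threshold, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm |
| $\mathrm E$, $\mathrm P$ | Expectation and probability |
| $g$ | Standard Gaussian vector |
| $\succeq0$, $\succ0$ | Positive semidefinite, positive definite |
| $A_K$ | $A-BK$ |
| $\mathcal K$ | Gains for which $A_K$ has spectral radius below one |

## II. Problem Formulation

Consider the stabilizable system and policy
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=-Kx_k+e_k. \tag{1}$$
The process noise $w_k\sim\mathcal N(0,\Sigma_w)$ and the exploration noise $e_k\sim\mathcal N(0,\Sigma_e)$ are independent iid sequences, with $\Sigma_w\succ0$ and $\Sigma_e\succeq0$. Put $\bar w_k=w_k+Be_k$, and let $\Sigma_{\bar w}$ be its covariance.

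For $K\in\mathcal K$, the stationary covariance solves $\Sigma_K=\Sigma_{\bar w}+A_K\Sigma_KA_K^T$. Given $Q,R\succ0$, the average quadratic cost is
$$J(K)=\operatorname{tr}\big((Q+K^TRK)\Sigma_K\big)+\operatorname{tr}(R\Sigma_e).$$
It is smooth on $\mathcal K$ and has compact sublevel sets [18].

Fix matrices $C_j$ of full row rank, limits $\epsilon_j>0$ and risk levels $\delta_j\in(0,1)$, for $j=1,\dots,m$. The problem is
$$\min_{K\in\mathcal K}J(K)\quad\text{subject to}\quad \lim_{T\to\infty}\frac1T\sum_{k=1}^T\mathrm P\{\|C_jx_{k+1}\|^2\ge\epsilon_j\}\le\delta_j\ \text{ for all }j. \tag{2}$$

**Assumption 1.** For each $j$, either $\delta_j\le1/e$ or $C_j$ has one row.

**Assumption 2** (Slater's condition). Some $\bar K\in\mathcal K$ satisfies all constraints strictly.

**Remark 1.** By symmetry, the constraint $\mathrm P\{q^Tx\ge\epsilon\}\le\delta<1/2$ analyzed in [1] is the one-row case with parameters $(\epsilon^2,2\delta)$.

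### A. Lagrangian Structure

Let $S_\delta(\Gamma)$ be the $(1-\delta)$-quantile of $\|X\|^2$ for $X\sim\mathcal N(0,\Gamma)$. By the implicit function theorem, $S_\delta$ is smooth on $\Gamma\succ0$. It is nondecreasing in each eigenvalue, so $\nabla S_\delta\succeq0$.

Write $S_j(K)=S_{\delta_j}(C_j\Sigma_KC_j^T)$. The $j$th constraint in (2) is exactly $S_j(K)\le\epsilon_j$. Unlike [1], we attach the multipliers $\lambda\ge0$ to the quantiles:
$$\mathcal L(K,\lambda)=J(K)+\sum_j\lambda_j\big(S_j(K)-\epsilon_j\big).$$
Define
$$\begin{aligned}
Q_K&=Q+\textstyle\sum_j\lambda_jC_j^T\,\nabla S_{\delta_j}(C_j\Sigma_KC_j^T)\,C_j,\\
P_K&=Q_K+K^TRK+A_K^TP_KA_K,\\
E_K&=(R+B^TP_KB)K-B^TP_KA.
\end{aligned}$$
By the chain rule, $\mathcal L$ has the same gradient at $K$ as the LQR cost with state weight frozen at $Q_K$. The LQR gradient formula [3] then gives $\nabla_K\mathcal L=2E_K\Sigma_K$.

## III. PG-based Algorithms under Study

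### A. NPG and GNPG

The update is $K_{i+1}=K_i-\alpha D_{K_i}$, where
$$D_K=2E_K\ \ \text{(NPG)},\qquad D_K=2(R+B^TP_KB)^{-1}E_K\ \ \text{(GNPG)}. \tag{3}$$
We consider two rules for the multipliers. Each has an objective $\mathcal F$ with gradient $2E_K\Sigma_K$.

- *Fixed multipliers.* Here $\lambda$ is constant and $\mathcal F=\mathcal L(\cdot,\lambda)$, with domain $\mathcal K$.
- *Barrier multipliers.* For a chosen $\tau>0$, set $\lambda_j=\tau/(\epsilon_j-S_j(K))$ at the current gain. Here $\mathcal F=J-\tau\sum_j\log(\epsilon_j-S_j)$, with domain the strictly feasible gains.

### B. The Critic for an Unknown Model

At each iteration, run (1) for $T$ steps from $x_0=0$. Form $\hat Q_K$ by replacing $\Sigma_K$ with the sample second moment of the state, also in the barrier multipliers.

Put $z_k=(x_k,u_k)$ and $z_k^+=(x_{k+1},-Kx_{k+1})$. Solve the square linear system
$$\frac1T\sum_{k<T}\psi(z_k)\Big[z_k^T\Theta z_k-(z_k^+)^T\Theta z_k^++\vartheta-x_k^T\hat Q_Kx_k-u_k^TRu_k\Big]=0 \tag{4}$$
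for a symmetric matrix $\Theta$ and a scalar $\vartheta$. Here $\psi$ ranges over the constant $1$ and the monomials of degree two. In (3), use $\Theta_{uu}K-\Theta_{ux}$ for $E_K$ and $\Theta_{uu}$ for $R+B^TP_KB$. No knowledge of $A$, $B$ or $\Sigma_w$ is used.

## IV. Analytical Results

### A. Convexity of the Chance Constraint

Let $N_\delta(\Phi)=S_\delta(\Phi\Phi^T)^{1/2}$, the $(1-\delta)$-quantile of $\|\Phi g\|$.

**Theorem 1.** *Let $d,d'\ge2$ and $0<\delta<1$. Then $N_\delta$ is a norm on $\mathbb R^{d\times d'}$ if and only if $\delta\le1/e$. Equivalently, for $\epsilon>0$, the set*
$$\big\{\Phi\in\mathbb R^{d\times d'}:\ \mathrm P\{\|\Phi g\|^2\ge\epsilon\}\le\delta\big\}$$
*is convex if and only if $\delta\le1/e$.*

The proof needs three lemmas about the diagonal case. Let $d\ge3$ and $\sigma_1>\dots>\sigma_d>0$, and put
$$Z=\sum_i\sigma_i^2g_i^2,\qquad b_i=\frac1{2\sigma_i^2}.$$
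Let $p$ be the density of $Z$, extended by zero to $t\le0$. Define $s$ by $\mathrm P\{Z>s\}=\delta$, and put $r(\sigma)=\sqrt s$. For $t>0$ and real $\beta$, set
$$M_i(t)=\int_0^te^{-b_iu}p(t-u)\,du,\qquad c(\beta,t)=\frac{\int_0^tu\,e^{-\beta u}p(t-u)\,du}{\int_0^te^{-\beta u}p(t-u)\,du}.$$
Since every $M_i(s)$ is positive, the secular equation
$$\sum_{i=1}^d\frac{M_i(s)}{b_i-\mu}=0 \tag{5}$$
has exactly $d-1$ roots, one root $\mu_k$ in each interval $(b_k,b_{k+1})$.

**Lemma 1** (Diagonalization). *The Hessian $\nabla^2r(\sigma)$ is congruent to the diagonal matrix with entries $0$ and $2\mu_kc(\mu_k,s)-1$, for $k=1,\dots,d-1$.*

*Proof.* See Appendix A. ∎

**Lemma 2** (Single crossing). *Let $\mu$ be a root of (5) and $V(t)=e^{\mu t}p(t)$. Then $V(t)\le V(s)$ for $t\le s$, and $V(t)\ge V(s)$ for $t\ge s$.*

*Proof.* See Appendix B. ∎

**Lemma 3** (Tail bound). *If a root $\mu$ of (5) satisfies $2\mu c(\mu,s)<1$, then $\mathrm P\{Z>s\}>1/e$.*

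*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* The set in the theorem is $\{N_\delta\le\sqrt\epsilon\}$. The function $N_\delta$ is absolutely homogeneous and is positive away from zero. Hence the two statements are equivalent.

Let $\delta\le1/e$ and $d\ge3$. By Lemmas 1 and 3, $\nabla^2r\succeq0$ wherever the $\sigma_i$ are positive and distinct. As $r$ is smooth on the open orthant, it is convex there. It is continuous on the closed orthant, because the law of $Z$ is weakly continuous in $\sigma$ and has a unique quantile. So $r$ is convex on the closed orthant. Setting a coordinate to zero covers $d=2$.

The function $r$ depends only on the $|\sigma_i|$ and is nondecreasing in each. Therefore
$$r(\sigma+\sigma')\le r(|\sigma|+|\sigma'|)\le r(\sigma)+r(\sigma').$$
Thus $r$ is a norm invariant under permutations and sign changes. By von Neumann's theorem, any such norm of the singular values is a norm on matrices [19, Thm. IV.2.1]. Rectangular matrices are covered by padding with zeros. By rotation invariance of $g$, this matrix norm is $N_\delta$.

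For the converse, put $\ell=\log(1/\delta)$ and let a $2\times2$ matrix $\Gamma$ have eigenvalues $v\pm h$. In polar coordinates, with $\theta$ uniform on $[0,2\pi]$,
$$\mathrm P\{\|X\|^2>2vy\}=\mathrm E\exp\Big(-\frac{y}{1+(h/v)\cos\theta}\Big)=e^{-y}\Big(1+\frac{y(y-2)}4\frac{h^2}{v^2}+O(h^4/v^4)\Big).$$
This expression is analytic and even in $h/v$. The implicit function theorem gives
$$S_\delta(\Gamma)=2v\,\Psi(h^2/v^2),\qquad\Psi(0)=\ell,\qquad\Psi'(0)=\frac{\ell(\ell-2)}4, \tag{6}$$
with $\Psi$ analytic near zero. For $\Phi_t=\operatorname{diag}(1+t,1-t)$ we have $v=1+t^2$ and $h=2t$, so
$$N_\delta(\Phi_{\pm t})^2=2\ell+2\ell(\ell-1)t^2+O(t^4).$$
If $\delta>1/e$, then $\ell<1$ and midpoint convexity fails for small $t$. Padding with zeros gives the same failure for all $d,d'\ge2$. ∎

**Remark 2.** For jointly Gaussian centered vectors $X$ and $Y$, with any correlation, Theorem 1 says that the value-at-risk of $\|X+Y\|$ is at most the sum of those of $\|X\|$ and $\|Y\|$ when $\delta\le1/e$. The theorem also applies to finite horizons. In the variables of [10], the centered quadratic chance constraint is itself a norm constraint, so the exact problem posed there is convex.

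### B. Gradient Dominance and Strong Duality

Let $\mathcal U$ be the affine space of stationary processes
$$x_k=\sum_{l\ge1}X_l\bar w_{k-l},\qquad \bar u_k=\sum_{l\ge1}U_l\bar w_{k-l}$$
that have square-summable coefficients and satisfy $x_{k+1}=Ax_k+B\bar u_k+\bar w_k$. The applied input is $\bar u_k+e_k$.

This space contains the closed loop of every stabilizing linear state feedback, static or dynamic. The functions $J$, $S_j$ and $\mathcal L$ extend to $\mathcal U$ through the stationary law. Distinct gains give distinct elements of $\mathcal U$, because $\Sigma_K\succ0$.

**Lemma 4** (Gradient dominance). *Let Assumption 1 hold and $\lambda\ge0$. Let $K\in\mathcal K$ have closed loop $(x,\bar u)$, and let $\pi=(x+\Delta x,\bar u+\Delta u)\in\mathcal U$. Put $v=\Delta u+K\Delta x$. Then*
$$\mathcal L(\pi,\lambda)\ge\mathcal L(K,\lambda)-2\,\mathrm E[v^TE_Kx]+\mathrm E[\Delta x^TQ\Delta x+\Delta u^TR\Delta u]. \tag{7}$$
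*Consequently,*
$$\mathcal L(K,\lambda)-\inf_{\mathcal U}\mathcal L(\cdot,\lambda)\le\operatorname{tr}\big((R^{-1}+KQ^{-1}K^T)E_K\Sigma_KE_K^T\big). \tag{8}$$

*Proof.* The pair $(C_jx_k,C_j\Delta x_k)$ has the law of $(\Phi g,\Phi'g)$ for some matrices $\Phi,\Phi'$. Along the segment from $(x,\bar u)$ to $\pi$, the function $S_j$ equals $N_{\delta_j}(\Phi+t\Phi')^2$. This is convex in $t$ by Theorem 1. In the one-row case it is a multiple of a variance, hence also convex.

Bound each $S_j$ below by its tangent at $t=0$, and expand the quadratic $J$ exactly. This gives (7) with the linear term written as
$$2\,\mathrm E[x^TQ_K\Delta x+\bar u^TR\Delta u]=2\,\mathrm E\big[x^T(P_K-A_K^TP_KA_K)\Delta x-x^TK^TRv\big].$$
Now $\Delta x_{k+1}=A_K\Delta x_k+Bv_k$ is independent of $\bar w_k$. By stationarity,
$$\mathrm E[x^TP_K\Delta x]=\mathrm E[x^TA_K^TP_K(A_K\Delta x+Bv)].$$
The linear term is therefore $2\,\mathrm E[x^T(A_K^TP_KB-K^TR)v]=-2\,\mathrm E[v^TE_Kx]$. Completing the squares in $\Delta u$ and $\Delta x$ gives (8). ∎

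Since $S_j\ge0$, the function $\mathcal L(\cdot,\lambda)$ has compact sublevel sets on $\mathcal K$. It thus has a minimizer $K(\lambda)$, at which $E_K=0$. By (7), $K(\lambda)$ is its only stationary point and is its unique minimizer over all of $\mathcal U$. Write $\mathcal D(\lambda)=\mathcal L(K(\lambda),\lambda)$.

**Theorem 2** (Strong duality). *Under Assumptions 1 and 2, problem (2) has a unique solution $K^*$, and*
$$J^*:=J(K^*)=\max_{\lambda\ge0}\mathcal D(\lambda).$$
*The gain $K^*$ is also optimal over $\mathcal U$. Every local minimizer and every Karush-Kuhn-Tucker (KKT) point of (2) equals $K^*$.*

*Proof.* See Appendix D. ∎

### C. Convergence

Let $\mathcal F^*$ be the minimum of $\mathcal F$ on its domain.

**Theorem 3** (Convergence rate). *Let Assumption 1 hold. Use either multiplier rule, and let $K_0$ be any gain in the domain of $\mathcal F$. There are $\bar\alpha,\beta,C>0$ such that, for $0<\alpha\le\bar\alpha$, all NPG or GNPG iterates stay in that domain and*
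$$\mathcal F(K_i)-\mathcal F^*\le(1-\alpha\beta)^i\big(\mathcal F(K_0)-\mathcal F^*\big).$$
*With barrier multipliers, every iterate satisfies all the chance constraints, and*
$$J(K_i)\le J^*+m\tau+C\big(\mathcal F(K_i)-\mathcal F^*\big). \tag{9}$$

**Theorem 4** (Unknown model). *In the setting of Theorem 3, suppose $\Sigma_e\succ0$ and use the critic (4). Given $\eta,\zeta\in(0,1/2)$, there are*
$$I=O(\log(1/\eta)),\qquad T=O\big(\eta^{-1}\log^4(I/\zeta)\big)$$
*such that the following holds with probability at least $1-\zeta$. The first $I$ iterates stay in the domain of $\mathcal F$, they satisfy (9) in the barrier case, and $\mathcal F(K_I)-\mathcal F^*\le\eta$.*

*Proof of Theorems 3 and 4.* See Appendix E. ∎

The constants in these two theorems depend on the problem data, on $K_0$, and on $\lambda$ or $\tau$. Those in Theorem 4 also depend on $\alpha$.

## V. An Example above the Threshold

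**Theorem 5.** *For every $\delta\in(1/e,1)$, some instance of (2) with four states, one input and one constraint satisfies Assumption 2 and has a local minimizer that is not global.*

*Proof.* Put $\ell=\log(1/\delta)<1$ and fix $0<2\nu<1-\ell$. With superscripts indexing coordinates, consider
$$\begin{aligned}
x^{(1)}_{k+1}&=w^{(1)}_k,& x^{(2)}_{k+1}&=x^{(1)}_k+u_k+w^{(2)}_k,\\
x^{(3)}_{k+1}&=x^{(1)}_k-u_k+w^{(3)}_k,& x^{(4)}_{k+1}&=x^{(3)}_k+w^{(4)}_k.
\end{aligned}$$
Take $\Sigma_w=\operatorname{diag}(1,2\nu,\nu,\nu)$, $\Sigma_e=0$, $Cx=(x^{(2)},x^{(4)})$, $R=1$ and, for now, $Q=\operatorname{diag}(1,2,1,1)$.

For $K\in\mathcal K$, put $a=\mathrm E[u^2]$ and $h_i=\mathrm E[ux^{(i)}]$ in steady state. The coordinate $x^{(1)}$ is independent of the others. The variances of $x^{(2)},x^{(3)},x^{(4)}$ are
$$1+2\nu+a+2h_1,\qquad 1+\nu+a-2h_1,\qquad 1+2\nu+a-2h_1,$$
and $\mathrm E[x^{(2)}x^{(4)}]=h_3$. Hence $J=\text{const}+5a$. The covariance of $Cx$ has eigenvalues $v\pm h$, where
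$$v=1+2\nu+a,\qquad h^2=4h_1^2+h_3^2.$$

Bessel's inequality gives $h_1^2+h_3^2/\operatorname{Var}x^{(3)}\le a$, and $\operatorname{Var}x^{(3)}<4$ for small $a$. So $h^2\le4a$, with equality only for $u=\pm\sqrt a\,x^{(1)}$. These two policies are stabilizing, since their closed loops are nilpotent.

In (6) we have $\Psi'(0)<0$. For a given small $a$, these two policies are therefore the only minimizers of the quantile. The minimum value is
$$\bar S(a)=2\ell(1+2\nu)-2\ell\,\frac{1-\ell-2\nu}{1+2\nu}\,a+O(a^2).$$
Choose $a_0>0$ so that all of this holds on $[0,2a_0]$ and $\bar S$ is strictly decreasing there. Set $\epsilon=\bar S(a_0)$. Then $u=\sqrt{2a_0}\,x^{(1)}$ is strictly feasible. The problem has exactly two solutions $K_\pm$, given by $u=\pm\sqrt{a_0}\,x^{(1)}$.

Take a closed ball in $\mathcal K$ centered at $K_+$ on which $\operatorname{Var}x^{(2)}$ exceeds its value at $K_-$. On the feasible part of its boundary, $J$ exceeds $J(K_+)$ by a positive margin. Now increase $Q_{22}$ slightly, which adds a small positive multiple of $\operatorname{Var}x^{(2)}$ to $J$. The new cost attains its minimum over the feasible part of the ball in the interior of the ball. This point is a local minimizer of (2), and it costs strictly more than $K_-$. ∎

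## VI. Conclusion

A centered ellipsoidal Gaussian chance constraint is a norm constraint exactly when its risk level is at most $1/e$. The same level decides whether chance-constrained LQG control is free of spurious local minima for every strictly feasible instance. Up to that level, NPG and GNPG converge globally on the exact constraint, with or without a model. Our results concern Gaussian noise, centered ellipsoids and linear controllers. Nonlinear controllers may achieve a lower cost, and we have not made the constants in Theorems 3 and 4 explicit.

## Appendix A: Proof of Lemma 1

Polar coordinates give, for $t>0$ and $\theta$ uniform on the unit sphere,
$$p(t)=\frac{t^{d/2-1}\prod_i\sqrt{b_i}}{\Gamma(d/2)}\ \mathrm E\exp\Big(-t\sum_ib_i\theta_i^2\Big). \tag{10}$$
Thus $p$ is positive and analytic for $t>0$, and is continuous on $\mathbb R$ since $d\ge3$. Formula (10) also justifies differentiating Laplace transforms with respect to $\sigma$.

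Denote Laplace transforms in $t$ by a hat, and put $q_i=1/(b_i+z)$. Then
$$\hat p=\prod_i(b_iq_i)^{1/2},\qquad \hat M_i=q_i\hat p,\qquad -2\hat p'=\sum_iq_i\hat p.$$
The last identity says that
$$\sum_iM_i(t)=2tp(t). \tag{11}$$

Fix a root $\mu$ of (5). Put $a_i=1/(b_i-\mu)$, $\kappa=\sum_ia_i$ and $V(t)=e^{\mu t}p(t)$. Partial fractions give
$$k(z):=\sum_ia_iq_i=\frac{\kappa-\sum_iq_i}{\mu+z}.$$
Multiplying by $\hat p$ and inverting, we obtain
$$G(t):=\sum_ia_iM_i(t)=e^{-\mu t}\int_0^t(\kappa-2u)V(u)\,du=\big(\kappa-2t+2c(\mu,t)\big)\,e^{-\mu t}\!\int_0^tV. \tag{12}$$
Since $G(s)=0$, we have $2s-\kappa=2c$, where $c=c(\mu,s)$.

Let $F(\sigma,t)=\mathrm P\{Z>t\}$, so that $\hat F=(1-\hat p)/z$. The operator $\sigma_i\partial_{\sigma_i}$ sends $\hat p$ to $-zq_i\hat p$ and $q_i$ to $2b_iq_i^2$. Hence $\sigma_i\partial_{\sigma_i}F=M_i$. The matrix $H_{ij}=\sigma_i\sigma_j\partial_{\sigma_i}\partial_{\sigma_j}F$ has transform
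$$\hat H_{ij}=\big[-zq_iq_j+\mathbf 1_{\{i=j\}}(2b_iq_i^2-q_i)\big]\hat p.$$
Use the two identities
$$-zq_i=b_iq_i-1,\qquad q_ik=a_i\Big[k-q_i\Big(\kappa-\sum_jq_j\Big)\Big].$$
They give
$$(\hat Ha)_i=(b_ia_i-1)k\hat p+b_ia_i\Big(\sum_jq_j+2q_i-\kappa\Big)q_i\hat p-a_iq_i\hat p.$$
Here $(\sum_jq_j+2q_i)q_i\hat p=-2\hat M_i'$ is the transform of $2tM_i$. Therefore
$$(Ha)_i=(b_ia_i-1)G+b_ia_i(2t-\kappa)M_i-a_iM_i.$$
At $t=s$, using $b_ia_i=1+\mu a_i$, this becomes
$$(Ha)_i=(2\mu c-1)\,M_ia_i+2c\,M_i. \tag{13}$$

Let $a^{(k)}$ be the vector belonging to $\mu_k$. By (5), these $d-1$ vectors lie in the hyperplane $\sum_iM_i(s)a_i=0$. Subtracting (5) for two different roots shows that they are orthogonal for the inner product $\sum_iM_i(s)a_ia_i'$. So they form a basis of the hyperplane, and by (13) this basis diagonalizes the form $H$ on it.

Put $v^{(k)}_i=\sigma_ia^{(k)}_i$. Differentiating $F(\sigma,r^2)=\delta$ once shows that the $v^{(k)}$ form a basis of $(\nabla r)^\perp$. Differentiating twice gives
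$$2r\,p(s)\,(v^{(l)})^T\nabla^2r\;v^{(k)}=(a^{(l)})^THa^{(k)}=\mathbf 1_{\{k=l\}}\big(2\mu_kc(\mu_k,s)-1\big)\sum_iM_i(s)\big(a_i^{(k)}\big)^2.$$
Finally, homogeneity gives $\nabla^2r\,\sigma=0$ and $\sigma^T\nabla r=r>0$. Adjoining $\sigma$ completes the basis. ∎

## Appendix B: Proof of Lemma 2

Put $\beta_i=b_i-\mu$ and $\nu=\mu-b_1>0$.

Suppose first that $\beta_2\le\nu$. By (10) in dimension two, $e^{\mu t}$ times the density of $\sigma_1^2g_1^2+\sigma_2^2g_2^2$ equals
$$\mathbf 1_{\{t>0\}}\sqrt{b_1b_2}\;e^{(\nu-\beta_2)t/2}\;\mathrm E\cosh\big(\tfrac12(b_2-b_1)t\cos\theta\big),$$
with $\theta$ uniform on $[0,2\pi]$. This is nondecreasing on $\mathbb R$. The function $V$ is its convolution with a nonnegative function, so $V$ is nondecreasing and the lemma holds.

From now on, assume $\beta_j>\nu$ for all $j\ge2$.

*Step 1: reduction to a hump.* By (10), $V$ is analytic on $(0,\infty)$ and initially increases from $V(0)=0$. Let $t^*$ be the end of this first increasing stretch. If $t^*=\infty$ we are done. Otherwise $V$ strictly decreases just after $t^*$.

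Put $s'=\min(s,t^*)$. It suffices to prove $V\ge V(s')$ on $[s',\infty)$, since this also forces $s<t^*$.

Suppose instead that $V$ later takes a value in $(0,V(s'))$. It takes the same value at some $t_0\in(0,s')$. Let $t_1>t_0$ be its first return to this value. Then
$$t_0<s,\qquad V\text{ is nondecreasing on }(-\infty,t_0],\qquad V\ge V(t_0)=V(t_1)\text{ on }[t_0,t_1]. \tag{14}$$
We show that (14) is impossible.

*Step 2: two facts at $t_0$.* Write $c_0=c(\mu,t_0)$ and
$$Y_i(t)=e^{\mu t}M_i(t)=\int_0^\infty e^{-\beta_iu}V(t-u)\,du.$$
The function $t\mapsto\int_0^t(\kappa-2u)V(u)\,du$ vanishes at $0$ and at $s$. Its derivative changes sign once, from positive to negative. So it is positive at $t_0$, and (12) gives
$$\kappa\ge2t_0-2c_0. \tag{15}$$

Next, consider
$$W(t)=\int_0^te^{b_1u}p(u)\,du=\text{const}\cdot\int_{\|x\|^2\le t}\exp\Big(-\sum_i(b_i-b_1)x_i^2\Big)dx.$$
The set $\{(x,t):\|x\|^2\le t\}$ is convex. Marginals of log-concave functions are log-concave [20], so $W$ is log-concave. Thus $W(t-u)\le W(t)e^{-uW'(t)/W(t)}$. Integrating in $u$ gives
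$$c(b_1,t)=\frac{\int_0^tW}{W(t)}\le\frac{W(t)}{W'(t)}=\frac{Y_1(t)}{V(t)}.$$
The derivative of $c(\beta,t)$ in $\beta$ is minus a variance, and $\mu>b_1$. Hence
$$Y_1(t_0)\ge c_0V(t_0). \tag{16}$$

*Step 3: increments across the hump.* Define
$$L=t_1-t_0,\qquad \mathcal I=\int_{t_0}^{t_1}V,\qquad \xi=\frac{LV(t_0)}{\mathcal I}\in(0,1],\qquad X_i=\frac{Y_i(t_1)-Y_i(t_0)}{\mathcal I},$$
and put $w=\nu L>0$ and $\gamma=\nu c_0>0$.

By (14), $V(t_1-u)\ge V(t_0-u)$ for all $u\ge0$, so every $X_i\ge0$. By (11), $\sum_iX_i=2\xi$. In particular,
$$X_1\le2\xi. \tag{17}$$

By (12), $\sum_iX_i/\beta_i=\kappa-2\bar t$, where $\bar t=\mathcal I^{-1}\int_{t_0}^{t_1}uV(u)\,du$. Split $V$ on $[t_0,t_1]$ into the constant $V(t_0)$ and a nonnegative excess. This gives $\bar t\le t_0+\xi L/2+(1-\xi)L$. With (15),
$$-2\gamma-w(2-\xi)\le\nu\sum_i\frac{X_i}{\beta_i}\le-X_1+\sum_{j\ge2}X_j=2\xi-2X_1.$$
That is,
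$$X_1\le\xi+\gamma+w-\frac{w\xi}2. \tag{18}$$

For a lower bound, note that
$$Y_1(t_1)-Y_1(t_0)=(e^w-1)Y_1(t_0)+\int_{t_0}^{t_1}e^{\nu(t_1-u)}V(u)\,du.$$
Apply (16) and the same splitting, bounding the exponential below by $1$ on the excess. We get
$$X_1\ge\xi\phi+1-\xi,\qquad\text{where }\phi=(1+\gamma)\frac{e^w-1}w. \tag{19}$$

*Step 4: contradiction.* Put $y=\gamma+w$. Inequalities (17) and (19) give $\xi(3-\phi)\ge1$. So $\phi\le2$ and $\xi\in[\xi_0,1]$, where $\xi_0=1/(3-\phi)$. Inequalities (18) and (19) give
$$h(\xi):=1-y+\xi(\phi-2+w/2)\le0.$$
On the other hand,
$$\phi\ge(1+\gamma)\Big(1+\frac w2+\frac{w^2}6\Big)\ge1+y-\frac w2+\frac{wy}6.$$
It follows that $h(1)\ge wy/6>0$ and
$$(3-\phi)\,h(\xi_0)=1+\frac w2-(3-\phi)y\ \ge\ (1-y)^2+\frac w6\,(y^2-3y+3)>0.$$
The affine function $h$ is therefore positive on $[\xi_0,1]$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

Replacing $Z$ by $\mu Z$, we may assume that $\mu=1$ and $c:=c(1,s)<1/2$. Put $\rho(u)=V(s-u)/V(s)$ for $u\ge0$. This function is continuous, equals $1$ at $0$, and vanishes for $u\ge s$. Lemma 2 gives $0\le\rho\le1$ and
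$$\mathrm P\{Z>s\}=\int_s^\infty e^{-t}V(t)\,dt\ge p(s),\qquad \mathrm P\{Z\le s\}=p(s)\int_0^\infty e^u\rho(u)\,du.$$
It is therefore enough to prove
$$\int_0^\infty e^u\rho(u)\,du<e-1. \tag{20}$$

Let $y=\int\rho$, so that $\int u\rho=cy$. Among functions with values in $[0,1]$ and integral $y$, only the indicator of $[0,y]$ minimizes the first moment. So $cy>y^2/2$, that is, $y<2c<1$.

A sum of independent gamma variables has a unimodal density [13, Thm. 4]. For $\beta\ge0$, the function $e^{-\beta t}p(t)$ is proportional to such a density, with rates $b_i+\beta$. Consequently,
$$u\mapsto e^{u/x}\rho(u)\ \text{ is unimodal for every }x\in(0,1]. \tag{21}$$

Apply (21) with $x=y$. The set where $\rho(u)\ge e^{-u/y}$ is an interval $[0,u_0]$, so
$$\int_0^\infty(u-u_0)\big(\rho(u)-e^{-u/y}\big)\,du\le0.$$
Both functions have integral $y$. Hence $cy\le y^2$, that is, $c\le y$.

Now set $x=\sqrt{y(2c-y)}$. Then $0<x\le c<1/2$ and $x\le y$. Define
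$$\rho_*(u)=\min\big\{1,\ e^{-(u-y+x)/x}\big\}.$$
Its integral is $y$ and its first moment is $(y^2+x^2)/2=cy$, the same as for $\rho$.

Since $\rho\le1$, the set $\{\rho>\rho_*\}$ lies in $(y-x,\infty)$. By (21) it is an interval. It is bounded and nonempty, because $\rho$ has compact support and the two integrals agree. Let $\Lambda$ be the affine function that equals $e^u$ at the endpoints of this interval. Then $(e^u-\Lambda)(\rho-\rho_*)\le0$ everywhere, while $\int\Lambda(\rho-\rho_*)=0$. Therefore
$$\int_0^\infty e^u\rho\le\int_0^\infty e^u\rho_*=\frac{e^{y-x}}{1-x}-1.$$
For $0<x\le1/2$ we have $-x-\log(1-x)\le x^2$. As $y<1$,
$$\log\frac{e^{y-x}}{1-x}\le y+x^2\le y+\frac{x^2}y=2c<1.$$
This proves (20). ∎

## Appendix D: Proof of Theorem 2

We have $J(K(\lambda))\le J(\bar K)+\sum_j\lambda_jS_j(\bar K)$. So $K(\lambda)$ stays in a compact subset of $\mathcal K$ when $\lambda$ is bounded. By uniqueness of the minimizer, $K(\lambda)$ is continuous. Hence so is the vector $G(\lambda)$ with entries $S_j(K(\lambda))-\epsilon_j$.

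By Assumption 2, $\mathcal D(\lambda)\le\mathcal L(\bar K,\lambda)\to-\infty$ as $\|\lambda\|\to\infty$. Thus $\mathcal D$ has a maximizer $\lambda^*\ge0$. For every $\lambda\ge0$,
$$0\ge\mathcal D(\lambda)-\mathcal D(\lambda^*)\ge(\lambda-\lambda^*)^TG(\lambda).$$
Letting $\lambda$ approach $\lambda^*$ along segments gives $(\lambda-\lambda^*)^TG(\lambda^*)\le0$ for all $\lambda\ge0$. So $G(\lambda^*)\le0$ and $(\lambda^*)^TG(\lambda^*)=0$. Therefore $K^*=K(\lambda^*)$ is a KKT point, and $J(K^*)=\mathcal D(\lambda^*)$.

Let $K$ be any KKT point, with multiplier $\lambda$ for the quantile constraints. The probability constraints have the same KKT points, since at an active constraint the two gradients are positively proportional. We have $E_K=0$. For any other feasible $\pi\in\mathcal U$, (7) gives
$$J(\pi)\ge\mathcal L(\pi,\lambda)>\mathcal L(K,\lambda)=J(K).$$
So $K$ is the unique optimum over $\mathcal U$, and $K=K^*$.

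Finally, a local minimizer $K$ satisfies the Fritz John conditions. That is, $\lambda_0\nabla J+\sum_j\lambda_j\nabla S_j=0$, with nonnegative multipliers that are not all zero and that satisfy complementary slackness. Suppose $\lambda_0=0$. The proof of (7) remains valid with $Q=0$ and $R=0$. It shows that $K$ minimizes $\sum_j\lambda_j(S_j-\epsilon_j)$, with value zero. This contradicts Assumption 2. Hence $\lambda_0>0$, and $K$ is a KKT point. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Descent with errors.* The set $\Omega=\{K:\mathcal F(K)\le\mathcal F(K_0)+1\}$ is a compact subset of the open domain of $\mathcal F$. In the barrier case, let $\lambda$ be the multiplier at $K$. Convexity of $-\log$ gives
$$\mathcal F(K)-\mathcal F(K')\le\mathcal L(K,\lambda)-\mathcal L(K',\lambda).$$
So (8) bounds $\mathcal F-\mathcal F^*$ under both rules. By compactness and $\Sigma_K\succeq\Sigma_w$, there are $c_1,c_2,c_3>0$ such that, on $\Omega$,
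$$\langle\nabla\mathcal F,D_K\rangle\ge c_1\|E_K\|^2,\qquad \|D_K\|,\|\nabla\mathcal F\|\le c_2\|E_K\|,$$
and the right side of (8) is at most $c_3\|E_K\|^2$.

Let $L$ bound the Hessian of $\mathcal F$ on a compact neighborhood of $\Omega$ within the domain. Consider a step $K'=K-\alpha\hat D$ from $K\in\Omega$, where $\|\hat D-D_K\|\le\omega\le1$. For $\alpha$ below some $\bar\alpha>0$, the whole step lies in that neighborhood. Taylor's theorem and Young's inequality then give, after decreasing $\bar\alpha$,
$$\begin{aligned}
\mathcal F(K')&\le\mathcal F(K)-\alpha c_1\|E_K\|^2+\alpha c_2\omega\|E_K\|+L\alpha^2\big(c_2^2\|E_K\|^2+\omega^2\big)\\
&\le\mathcal F(K)-\tfrac12\alpha c_1\|E_K\|^2+\alpha c_4\omega^2
\end{aligned} \tag{22}$$
for a constant $c_4$.

Put $\beta=c_1/(2c_3)$ and take $\bar\alpha<1/\beta$. If $c_4\omega^2\le\beta$, induction shows that all iterates remain in $\Omega$ and
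$$\mathcal F(K_i)-\mathcal F^*\le(1-\alpha\beta)^i\big(\mathcal F(K_0)-\mathcal F^*\big)+\frac{c_4\omega^2}\beta. \tag{23}$$
Taking $\omega=0$ gives the rate in Theorem 3.

With barrier multipliers, (8) and weak duality give
$$J(K)-m\tau=\mathcal L(K,\lambda)\le J^*+c_3\|E_K\|^2\qquad\text{on }\Omega.$$
Also, (22) with $\alpha=\bar\alpha$ and $\omega=0$ gives $\|E_K\|^2\le2(\mathcal F(K)-\mathcal F^*)/(\bar\alpha c_1)$. Together these prove (9) on all of $\Omega$.

*The critic.* Replace the sample averages in (4) by stationary expectations, so that $\hat Q_K=Q_K$. Put
$$\Lambda=\begin{bmatrix}A&B\\-KA&-KB\end{bmatrix}.$$
Its nonzero eigenvalues are those of $A_K$, so it is stable. Conditionally on $z_k=z$, the bracket in (4) has mean
$$z^T\big(\Theta-\Lambda^T\Theta\Lambda-\operatorname{diag}(Q_K,R)\big)z+\vartheta-\operatorname{tr}\big(\Theta\operatorname{Cov}(z_k^+\mid z_k)\big).$$
This polynomial lies in the span of the test functions $\psi$. Since $\Sigma_e\succ0$, the Gaussian vector $z_k$ is nondegenerate. The equations therefore hold only if the polynomial vanishes identically. As $\Lambda$ is stable, the system is nonsingular, with solution
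$$\Theta=\operatorname{diag}(Q_K,R)+[A\ \ B]^TP_K[A\ \ B].$$
This solution returns exactly $D_K$.

The estimate $\hat D$ is thus a function of $K$ and of finitely many sample moments of $(z_k,x_{k+1})$ of degree at most four. It is smooth near the stationary moments and equals $D_K$ at them. By compactness, it is Lipschitz in a neighborhood of them, with radius and constant uniform over $\Omega$.

The powers of $A_K$ decay geometrically, uniformly on $\Omega$. By the Gaussian moment formula, each sample moment then has bias $O(1/T)$ and variance $O(1/T)$. Its error $X$ is a polynomial of degree at most four in Gaussian variables. Hypercontractivity states that $\|X\|_{L^q}\le(q-1)^2\|X\|_{L^2}$ for such $X$ and $q\ge2$ [21, Thm. 5.10].

Apply Markov's inequality with $q$ of order $\log(I/\zeta)$. For $T$ at least a sufficiently large constant times $\log^4(I/\zeta)$, it gives
$$\|\hat D-D_K\|=O\big(T^{-1/2}\log^2(I/\zeta)\big)$$
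with probability at least $1-\zeta/I$, conditionally on any current gain $K\in\Omega$.

Choose $I=O(\log(1/\eta))$ so that the first term of (23) is at most $\eta/2$. Choose $T=O(\eta^{-1}\log^4(I/\zeta))$ so that the second is at most $\eta/2$. A union bound over the $I$ iterations proves Theorem 4. ∎
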